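# The Number of Rounds in Class-wise Boosting: A Pairwise Approach and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many rounds of class reweighting are needed to bound the worst-class error. In the setting of Saito, Matsuo, Uchida and Suehiro, a weak learner receives weights on $K$ classes and returns a hypothesis whose error is below $\varepsilon$ on classes of total weight at least $1/2+\gamma$. Their algorithm takes a majority vote after $O(\gamma^{-2}\log K)$ rounds. We show that $O(\gamma^{-1}\log K)$ rounds suffice for worst-class error below $\varepsilon/\gamma$. More precisely, for $0<r<2\gamma$, a randomized ensemble has worst-class error below $\frac{1+r}{2r}\varepsilon$ after $\lceil 2(1+2\gamma)\ln K/\mathrm{kl}(r,2\gamma)\rceil$ rounds, where $\mathrm{kl}$ is the binary relative entropy. A deterministic version has twice this error bound. Our main lower bound shows that this number of rounds is optimal within a factor $1+2\gamma+o(1)$ as $K\to\infty$, for fixed parameters and a target below $1/2$. It covers every booster that chooses its weights from class-wise error rates, however it combines the predictions. We also prove a weaker bound without the restriction on the weights, and show that majority votes cannot avoid the factor $\gamma^{-2}$.

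## I. Introduction

A hypothesis that is reliable on a known set of classes carries more information than a vote can use. Consider seven classes arranged as the points of the Fano plane, and seven hypotheses, each perfect on the three classes of one line. Only three hypotheses are reliable on any given class, so the majority vote can be wrong on every instance. Yet the true class can always be recovered. Discard a class whenever a hypothesis that is perfect on it predicts something else. The true class is never discarded. Every other class is, because it shares a line with the true class.

Saito et al. [1] introduced a boosting problem in which such information is available. A hypothesis *passes* a class if its error on that class is below a threshold $\varepsilon$, written $1-\theta$ in [1]. For any class weights, the weak learner passes classes of total weight at least $1/2+\gamma$. Their algorithm runs Hedge [2] on the classes for $O(\gamma^{-2}\log K)$ rounds and returns the majority vote. Theorem 1 of [1] asserts that the vote has worst-class error below $\varepsilon$. This needs a correction (Section IV-C), after which the argument gives $2\varepsilon/\gamma$. Such guarantees, including ours, are informative when $\varepsilon$ is small compared with $\gamma$.

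This paper examines the number of rounds. In ordinary boosting the factor $\gamma^{-2}$ is unavoidable [3]. The example suggests that class-wise boosting may be cheaper, since it should be enough for every *pair* of classes to pass together sufficiently often. We turn this into an algorithm and prove that its trade-off between rounds and error is nearly the best possible.

Our contributions are the following. Let $0<r<2\gamma$ and $C_r=(1+r)/(2r)$.

- We give an algorithm whose randomized ensemble has training worst-class error below $C_r\varepsilon$ after $\lceil 2(1+2\gamma)\ln K/\mathrm{kl}(r,2\gamma)\rceil$ rounds (Theorem 1). Its generalization bound does not depend on the number of rounds (Corollary 2).
- For fixed parameters with $C_r\varepsilon<1/2$ and $K\to\infty$, every booster that chooses its weights from class-wise error rates needs $(2-o(1))\ln K/\mathrm{kl}(r,2\gamma)$ rounds (Theorem 3). The booster may be randomized and may combine the predictions arbitrarily.
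- With no restriction on how class weights are chosen, the number of rounds needed for error below $\varepsilon/\gamma$ is $\Theta(\gamma^{-1}\log K)$, provided that $\gamma\le 1/4$, $\varepsilon\le\gamma/2$ and $K\ge\gamma^{-2}$ (Theorems 1 and 5).
- For fixed $\gamma$ and $K\to\infty$, a weighted majority vote needs $(2-o(1))\ln K/\ln\frac1{1-4\gamma^2}$ rounds merely to have worst-class error below $1$ (Theorem 4).

## II. Related work

### A. Worst-class and worst-group error

Robust optimization [4], minimax fairness [5] and methods for confusion-matrix metrics [6] also reweight classes or groups. Their guarantees are expressed through the weighted error that the learner attains. Under the assumption of [1] this error can be close to $1/2$, however small $\varepsilon$ is.

Collaborative PAC learning [7], [8], [9] is closer. It combines pass/fail feedback with a majority vote, for a constant $\gamma$, and uses the Markov argument recalled in Section IV-C.

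### B. Boosting

Freund [3] proved the $\gamma^{-2}$ lower bound for ordinary boosting, and Klein and Young [10] proved a related bound for packing and covering. Theorem 4 is a class-wise version of these results and is included for comparison.

The closest work is the graph separation algorithm of Alon, Gonen, Hazan and Moran [11]. It fits $n$ instances in $O(\gamma^{-1}\log n)$ rounds by weighting each instance by its degree in a graph of unseparated pairs. We borrow the idea of deriving weights from pairs. Applied directly to classes, their method makes each pair pass together once, and a union bound over the rounds then gives error $O(\varepsilon\gamma^{-1}\log K)$. Our weighting and decision rules remove this $\log K$ from the error and attain nearly the optimal constant in the number of rounds.

Prairie and Tan [12] avoid Freund's bound for concept classes closed under XOR. Bressan et al. [13], [14] study the boosting of cost-sensitive and multi-objective guarantees. These works give the booster more control than class reweighting.

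Ignoring a hypothesis for some classes also occurs in the decoding of ternary output codes [15]. The change of measure in Lemma 2 follows a standard pattern from bandit lower bounds [16].

## III. Preliminaries

Let $X$ be an instance space and $[K]$ a label set with $K\ge2$. Let $\Delta_K$ be the probability simplex. A sample $S$ has $n_k\ge1$ instances of class $k$, which form $S_k$. For a possibly randomized classifier $f$, define

$$\hat R_k(f)=\frac1{n_k}\sum_{x\in S_k}\Pr[f(x)\ne k],\qquad \hat U(f)=\max_{k\in[K]}\hat R_k(f).$$

For a distribution $D$, we define $R_{D_k}(f)$ and $U_D(f)$ in the same way from its class-conditional distributions $D_k$. We write $I(\cdot)$ for an indicator, $w(A)=\sum_{k\in A}w_k$, and

$$\mathrm{kl}(q,z)=q\ln\frac qz+(1-q)\ln\frac{1-q}{1-z}.$$

Throughout, $\varepsilon\in(0,1]$, $\gamma\in(0,1/2)$ and $\beta=1/2-\gamma$.

## IV. Formulation of class-wise boosting

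### A. Weak learnability

Let $\ell_k(h)=I(\hat R_k(h)\ge\varepsilon)$. A hypothesis $h:X\to[K]$ *passes* class $k$ if $\ell_k(h)=0$, and *fails* it otherwise.

**Definition 1.** A *weak learner* receives any $w\in\Delta_K$ and returns $h$ with $\sum_k w_k\ell_k(h)\le\beta$. It may be randomized and may remember earlier calls.

This is the condition used in the proof of [1, Theorem 1]. The definition displayed in [1] has an unweighted average, which would allow the learner to fail the same class forever. A failure probability of $\delta/T$ per call can be added by a union bound, so we omit it.

### B. Boosters

**Definition 2.** A *$T$-round booster* adaptively submits $w_1,\dots,w_T\in\Delta_K$ and receives $h_1,\dots,h_T$. It outputs an ensemble $f(x)=g(h_1(x),\dots,h_T(x))$. The rule $g$ may be randomized, and it may be chosen with full knowledge of $S$ and $h_1,\dots,h_T$.

The booster uses *class-wise feedback* if $w_t$ depends only on $S$, its own random bits, and the error rates $\hat R_k(h_s)$ for $k\in[K]$ and $s<t$.

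The algorithm of [1] and ours both use class-wise feedback. In fact, they choose their weights from the bits $\ell_k(h_s)$ alone.

### C. The target error

The proof of [1, Theorem 1] assumes that if the vote fails a class, then most voters fail it. This is false. Let $\varepsilon\le5/6$, and let every class contain three disjoint parts of mass $0.4\varepsilon$. For $s=1,2,3$, let hypothesis $s$ predict $k+1 \pmod K$ on the two parts of class $k$ other than part $s$, and be correct elsewhere. All three hypotheses have error $0.8\varepsilon$ on every class. They therefore pass every class and tie under every weighting. Their vote has error $1.2\varepsilon$.

The Hedge analysis does show that each class passes in at least $(1+\gamma)T/2$ rounds. The vote then errs on $x\in S_k$ only if at least $\gamma T/2$ of the hypotheses that pass $k$ err on $x$. Markov's inequality gives worst-class error at most $2\varepsilon/\gamma$.

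We therefore use the target

$$\hat U(f)<C_r\,\varepsilon,\qquad C_r=\frac{1+r}{2r},\qquad 0<r<2\gamma. \tag{1}$$

This covers every factor above $(1+2\gamma)/(4\gamma)$. Letting $r\uparrow2\gamma$ in Theorem 5(b) shows that, for small fixed $\varepsilon$, no other factor can be guaranteed in $O(\log K)$ rounds.

## V. Bounding the worst-class error by pairwise boosting

**Outline.** The algorithm keeps a weight on each ordered pair of classes and lowers it when both classes pass. It uses the constants

$$u=\frac{r(1+2\gamma)}{2\gamma(1+r)},\qquad v=\frac{(1-r)(1+2\gamma)}{(1+r)(1-2\gamma)}.$$

They satisfy $0<u<1<v$ and

$$2\gamma u+\beta v+\beta=1. \tag{2}$$

**Algorithm 1.** The inputs are $S,\varepsilon,\gamma,r,T$.

1. Set $W_1(i,j)=1$ for all $i\ne j$.
2. For $t=1,\dots,T$, obtain $h_t$ from the weak learner with class weights
$$w_{t,k}\ \propto\ (1-u)\sum_{j\ne k}W_t(k,j)+(v-u)\sum_{i\ne k}W_t(i,k),$$
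and update
$$W_{t+1}(i,j)=W_t(i,j)\,\big[u+(1-u)\ell_i(h_t)+(v-u)\ell_j(h_t)\big].$$
3. Let $J_k$ be the set of rounds in which class $k$ passed. Define
$$d_k(x)=\frac1{|J_k|}\sum_{t\in J_k}I(h_t(x)\ne k),\qquad p_k(x)=\max\{0,\,1-C_r\,d_k(x)\}.$$
4. The deterministic ensemble is $\bar h(x)\in\arg\min_k d_k(x)$. The randomized ensemble $f$ predicts each $k$ with probability $p_k(x)$ and gives the remaining probability to $\bar h(x)$.

The proof below shows that every $J_k$ is nonempty and that $\sum_kp_k(x)\le1$.

**Comparison with the majority vote.** Each class is judged only by the hypotheses that passed it, and $d_k(x)$ is the fraction of them that reject $k$ at $x$. Updating the weights takes $O(K^2)$ operations per round.

## VI. Theoretical analysis

### A. Training worst-class error

**Theorem 1.** *Let $0<r<2\gamma$ and*
$$T\ \ge\ \frac{2(1+2\gamma)\ln K}{\mathrm{kl}(r,2\gamma)}.$$
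*For every weak learner, Algorithm 1 is well defined and satisfies $\hat U(f)<C_r\varepsilon$ and $\hat U(\bar h)<2C_r\varepsilon$.*

*Proof.* **Step 1: the total weight does not grow.** Let $Z_t=\sum_{i\ne j}W_t(i,j)$. The normalizing constant of $w_t$ is $(1+v-2u)Z_t$. By Definition 1 and (2),

$$Z_{t+1}=Z_t\Big[u+(1+v-2u)\sum_kw_{t,k}\ell_k(h_t)\Big]\le Z_t\,[2\gamma u+\beta v+\beta]=Z_t .$$

Hence $W_{T+1}(i,j)<K^2$ for every pair.

**Step 2: an exponent.** Regard $E=r\ln u+\frac{1-r}2\ln v$ as a function of $r$:

$$E(r)=r\ln\frac r{2\gamma}+\frac{1-r}2\ln\frac{1-r}{1-2\gamma}-\frac{1+r}2\ln\frac{1+r}{1+2\gamma}.$$

Both $E(r)$ and $\mathrm{kl}(r,2\gamma)$ vanish at $r=2\gamma$, together with their first derivatives. Their second derivatives are $1/(r(1-r)(1+r))$ and $1/(r(1-r))$. Integrating twice gives $E(r)\ge\mathrm{kl}(r,2\gamma)/(1+2\gamma)$ for $r\le2\gamma$. Thus $TE\ge2\ln K$.

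**Step 3: every pair passes together often.** We claim that

$$C_r\,|J_i\cap J_j|>\max\{|J_i|,|J_j|\}\qquad\text{for all } i\ne j. \tag{3}$$

Order the pair so that $|J_i|\ge|J_j|$. Put $N=|J_i\cap J_j|$ and $M=T-|J_j|$. Each of the two classes fails at most $M$ times, so $N+2M\ge T$. Also $|J_i|\le N+M$.

The weight of $(i,j)$ is multiplied by $u$ when both classes pass, by at least $v$ when $j$ fails, and by $1$ otherwise. Therefore $W_{T+1}(i,j)\ge u^Nv^M$.

If (3) is false, then $C_rN\le N+M$. This is equivalent to $N\le r(N+2M)$, and hence to $M\ge\frac{1-r}2(N+2M)$. Since $\ln u<0<\ln v$,

$$\ln W_{T+1}(i,j)\ge N\ln u+M\ln v\ge(N+2M)E\ge TE\ge 2\ln K.$$

This contradicts Step 1. So (3) holds, and in particular every $J_k$ is nonempty.

**Step 4: the probabilities sum to at most one.** Fix $x$ and let $A=\{k:p_k(x)>0\}$. We may assume $A\ne\emptyset$. Choose $i\in A$ with $|J_i|$ smallest. For every $t\in J_i$,

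$$\sum_{k\in A}\frac{I(t\in J_k,\ h_t(x)\ne k)}{|J_k|}\ \ge\ \sum_{k\in A\setminus\{i\}}\frac{I(t\in J_k)}{|J_k|}.$$

Indeed, the condition $h_t(x)\ne k$ removes at most one term, of size at most $1/|J_i|$. Summing over $t\in J_i$ and using (3) gives $\sum_{k\in A}d_k(x)\ge(|A|-1)/C_r$. Therefore

$$\sum_kp_k(x)=|A|-C_r\sum_{k\in A}d_k(x)\le1 .$$

**Step 5: the errors.** We have $\Pr[f(x)\ne k]\le1-p_k(x)\le C_rd_k(x)$. If $\bar h(x)=j\ne k$, then $p_j(x)\ge p_k(x)$, so $p_k(x)\le1/2$ by Step 4. Thus, for every $x\in X$ and every $k$,

$$\Pr[f(x)\ne k]\le C_r\,d_k(x),\qquad I(\bar h(x)\ne k)\le2C_r\,d_k(x). \tag{4}$$

The average of $d_k$ over $S_k$ equals the average of $\hat R_k(h_t)$ over $t\in J_k$, which is below $\varepsilon$. ∎

The second derivative in Step 2 also gives $\mathrm{kl}(r,2\gamma)\ge(2\gamma-r)^2/(4\gamma)$. Taking $r=\gamma$, we obtain $\hat U(f)<\varepsilon/\gamma$ after $\lceil16\gamma^{-1}\ln K\rceil$ rounds.

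### B. Generalization bound

Inequality (4) holds at every $x$, so only the individual hypotheses need to generalize. Suppose that the weak learner's outputs lie in a fixed set $H$. Let

$$\mathfrak R_k=\mathbb E_\sigma\sup_{h\in H}\frac1{n_k}\sum_{x\in S_k}\sigma_x\,I(h(x)\ne k),$$

where the $\sigma_x$ are independent uniform signs.

**Corollary 2.** *Let each $S_k$ consist of $n_k$ independent draws from $D_k$, and let $T$ be as in Theorem 1. With probability at least $1-\delta$,*
$$U_D(f)\le C_r\Big(\varepsilon+\max_k\Big[2\mathfrak R_k+3\sqrt{\tfrac{\ln(2K/\delta)}{2n_k}}\Big]\Big),$$
*and $U_D(\bar h)$ is at most twice the right-hand side.*

*Proof.* By [17, Theorem 3.3], for each $k$, with probability at least $1-\delta/K$, all $h\in H$ satisfy
$$R_{D_k}(h)\le\hat R_k(h)+2\mathfrak R_k+3\sqrt{\ln(2K/\delta)/(2n_k)}.$$
Take a union bound over $k$ and integrate (4) against $D_k$. ∎

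## VII. Lower bounds

All samples in this section have the same number $n$ of instances in each class, and all instances are distinct. The weak learner's hypothesis set is unrestricted. In asymptotic statements, $K\to\infty$ while $\gamma,\varepsilon,r,\eta$ and the auxiliary constants stay fixed.

The main proof has two ingredients. The first is a group of classes that cannot be told apart well unless enough of them pass in the same round. The second hides such a group among the $K$ classes.

### A. Classes that remain confused

**Lemma 1.** *Let $K\ge3$, and let $r',\varepsilon'\in(0,1)$ be rational with $C_{r'}\varepsilon'\le1/2$. Take two disjoint sets of $m$ classes, called sides. Suppose that $n_0=\varepsilon'n/m$ and $n_0/r'$ are integers. Then some instances of these $2m$ classes can be matched into pairs so that the following hold.*

1. *For either side $A$ and every $P\subseteq A$ with $|P|\le r'm$, some hypothesis is constant on each pair, has error $1$ on the classes in $A\setminus P$, and has error exactly $\varepsilon'$ on the rest of the $2m$ classes.*
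2. *Every ensemble of hypotheses that are constant on each pair has worst-class error at least $C_{r'}\varepsilon'$.*

*Proof.* For any two classes $i,j$ on opposite sides, form $n_0$ *minor* pairs and $n_0/r'$ *major* pairs. Each pair has one instance from $S_i$ and one from $S_j$. A class contributes $mn_0(1+1/r')=2C_{r'}\varepsilon'n\le n$ instances, so the pairs can be chosen disjoint.

For (1), let $i\in A$ and let $j$ be on the other side. Label their minor pairs $j$. Label their major pairs $i$ if $i\in P$, and $j$ otherwise. Label unpaired instances wrongly in the classes of $A\setminus P$ and correctly elsewhere.

A class in $A\setminus P$ now has $n$ errors, and a class in $P$ has $mn_0=\varepsilon'n$. A class $j$ on the other side has $|P|n_0/r'\le mn_0$ errors. Raise this number to exactly $mn_0$ by giving a third label to some of the $mn_0$ minor pairs of $j$. The partners in those pairs were already misclassified, so no other count changes.

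For (2), an ensemble has the same output distribution on both members of a pair. It therefore makes at least one expected error per pair. There are $2mC_{r'}\varepsilon'n$ pairs among $2mn$ instances, so some class has error at least $C_{r'}\varepsilon'$. ∎

We will use the following choice of constants. If $C_r\varepsilon<1/2$ and $0<r'<r$, then $C_{r'}>C_r$. Hence there is a rational $\varepsilon'$ with

$$0<\varepsilon'<\varepsilon,\qquad C_r\varepsilon\le C_{r'}\varepsilon'\le1/2. \tag{5}$$

### B. Hiding the confused classes

Fix constants $0<q<q'<1$, $\beta'\in(0,\beta)$ and $\mu>0$, with $q<1-\beta'$. Put $m=\lceil\sqrt{\ln K}\rceil$ and $\tau=1/\ln K$. Form $2m$ disjoint blocks of $\lfloor K/(2m)\rfloor$ classes. Let $Y_1$ be the union of $m$ blocks and $Y_2$ the union of the others. In each block, independently *mark* one uniformly random class.

A *selection rule* maps $w\in\Delta_K$ to a random pair $(A,z)$, with $A\in\{Y_1,Y_2\}$ and $z\in[q,1-\beta']$. It does not see the marks. For every $w$ it must satisfy

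$$(1-z)\,w(A)\le\beta'\quad\text{always},\qquad \mathbb E\big[I(A=Y_i)\,\mathrm{kl}(q,z)\big]\le\mu\quad(i=1,2). \tag{6}$$

Consider the following process, which produces sets $B_t$ of failing classes. In round $t$:

1. A player chooses $w_t$ from $B_1,\dots,B_{t-1}$ and its own random bits.
2. The selection rule draws $(A_t,z_t)$ from $w_t$, using fresh randomness.
3. Every class in $A_t$ tosses an independent coin. The probability of heads is $q$ for a marked class and $z_t$ for an unmarked class.
4. The set $B_t$ consists of the classes $k\in A_t$ that tossed tails and have $w_{t,k}\le\tau$.

Call round $t$ *regular* if $w_t(B_t)\le\beta$ and at most $q'm$ marked classes of $A_t$ lie outside $B_t$.

**Lemma 2.** *Fix $\eta\in(0,1)$. If $T\le(1-\eta)\ln K/\mu$, then all $T$ rounds are regular with probability $1-o(1)$, uniformly over players.*

*Proof.* Condition on the marks and on everything before the coins of round $t$. Marked classes contribute at most $m\tau=o(1)$ to $w_t(B_t)$. Unmarked classes contribute a sum of independent terms. Its mean is at most $\beta'$ by (6), and the squared ranges of its terms add up to at most $\tau$. By Hoeffding's inequality, $w_t(B_t)>\beta$ has probability $e^{-\Omega(1/\tau)}$.

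Similarly, more than $q'm$ marked classes toss heads with probability at most $e^{-2(q'-q)^2m}$. Both bounds remain $o(1)$ after summing over $T=O(\ln K)$ rounds.

It remains to show that, with probability $1-o(1)$, no marked class ever has weight above $\tau$. Fix a block and let $\kappa$ be its marked class. Let $\mathcal E$ be the event that $w_{t,\kappa}>\tau$ for some $t\le T$.

Let $\mathbb P$ be the law of the whole process, including the marks and the coins. Let $\mathbb P_0$ be its law when $\kappa$ is still drawn but tosses the coins of an unmarked class. Under $\mathbb P_0$, the class $\kappa$ is uniform in its block and independent of $w_1,\dots,w_T$. At most $T/\tau$ classes ever have weight above $\tau$, so

$$\mathbb P_0(\mathcal E)\le\frac{T/\tau}{\lfloor K/(2m)\rfloor}=O\Big(\frac{\ln^3K}K\Big).$$

The two laws differ only in the coins of $\kappa$. Hence $\ln(d\mathbb P/d\mathbb P_0)=\sum_t\xi_t$, where

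$$\xi_t=\begin{cases}0&\text{if }\kappa\notin A_t,\\ \ln(q/z_t)&\text{if }\kappa\text{ tosses heads},\\ \ln\big((1-q)/(1-z_t)\big)&\text{if }\kappa\text{ tosses tails}.\end{cases}$$

The $\xi_t$ are bounded by a constant, because $z_t\in[q,1-\beta']$. Under $\mathbb P$, the mean of $\xi_t$ given everything before the draw of $(A_t,z_t)$ is at most $\mu$, by (6). Azuma's inequality gives

$$\mathbb P\Big(\sum_t\xi_t>(1-\eta/2)\ln K\Big)\le e^{-\Omega(\ln^2K/T)}=K^{-\Omega(1)}.$$

Therefore $\mathbb P(\mathcal E)\le K^{1-\eta/2}\,\mathbb P_0(\mathcal E)+K^{-\Omega(1)}=K^{-\Omega(1)}$. A union bound over the $2m$ blocks completes the proof. ∎

The quantity $\mu$ measures how much a round reveals about one marked class. A player might try to learn faster by weighting $Y_1$ and $Y_2$ unequally. The next lemma shows that a suitable rule prevents this.

**Lemma 3.** *If $q<1-2\beta'$, there is a selection rule with $\mu=\frac12\mathrm{kl}(q,1-2\beta')$.*

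*Proof.* For $\lambda\in(0,1]$ put $z(\lambda)=\max\{q,1-\beta'/\lambda\}$, and put $z(0)=q$. Let $c(\lambda)=\mathrm{kl}(q,z(\lambda))$. This function is zero up to $\lambda_0=\beta'/(1-q)<1/2$ and positive beyond it.

Given $w$, let $\lambda=w(Y_1)$, $a=c(\lambda)$ and $b=c(1-\lambda)$. Then $a+b>0$. Choose $(Y_1,z(\lambda))$ with probability $b/(a+b)$, and $(Y_2,z(1-\lambda))$ otherwise. The first condition in (6) holds because $w(Y_2)\le1-\lambda$. Both expectations in (6) equal $ab/(a+b)$, so it suffices to prove

$$\frac{ab}{a+b}\le\frac{c(1/2)}2. \tag{7}$$

We first show that $\sqrt c$ is concave on $[\lambda_0,1]$. In the variable $s=\lambda/\beta'\ge s_0=1/(1-q)$, the function $c$ becomes

$$\phi(s)=\text{const}+\ln s-q\ln(s-1).$$

We have $\phi(s_0)=\phi'(s_0)=0$, $\phi'\ge0$, and

$$\phi''(s)=\frac1{s^2}\Big(\frac{qs^2}{(s-1)^2}-1\Big).$$

If $\phi''(s)>0$, both factors are positive and decreasing on $[s_0,s]$, so $\phi''\ge\phi''(s)$ there. Then

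$$\phi'(s)^2=2\int_{s_0}^s\phi'\phi''\ \ge\ 2\phi''(s)\phi(s).$$

The same inequality is trivial if $\phi''(s)\le0$. It is equivalent to $(\sqrt\phi)''\le0$.

Now (7) is immediate if $ab=0$. Otherwise $\lambda$ and $1-\lambda$ both exceed $\lambda_0$, and concavity gives

$$\frac{ab}{a+b}\le\frac{\sqrt{ab}}2\le\frac12\Big(\frac{\sqrt a+\sqrt b}2\Big)^2\le\frac{c(1/2)}2. \qquad ∎$$

### C. Boosters with class-wise feedback

**Theorem 3.** *Fix $\gamma$, $r\in(0,2\gamma)$, $\eta\in(0,1)$, and $\varepsilon$ with $C_r\varepsilon<1/2$. For all large $K$ there are a sample and a weak learner such that every booster with class-wise feedback and*
$$T\le(1-\eta)\,\frac{2\ln K}{\mathrm{kl}(r,2\gamma)}$$
*rounds has $\hat U(f)\ge C_r\varepsilon$ with probability $1-o(1)$.*

*Proof.* Choose $q<r$ and $\beta'<\beta$ so close to $r$ and $\beta$ that

$$(1-\eta)\,\mathrm{kl}(q,1-2\beta')\le(1-\eta/2)\,\mathrm{kl}(r,2\gamma).$$

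This is possible because $1-2\beta=2\gamma$. Use the selection rule of Lemma 3. Then $T\le(1-\eta/2)\ln K/\mu$. Choose a rational $r'\in(q,r)$, set $q'=r'$, and take $\varepsilon'$ from (5). Choose $n$ to meet the divisibility conditions of Lemma 1. The sample does not depend on the marks.

The weak learner draws the marks once. It forms the pairs of Lemma 1, taking the marked classes of $Y_1$ and of $Y_2$ as the two sides. It then runs the process of Section VII-B on the booster's weights.

In a regular round, it applies Lemma 1(1) to the marked classes of $A_t$, with $P$ the set of those outside $B_t$. It labels each unmarked class so that the error is $1$ if the class lies in $B_t$, and $\varepsilon'$ otherwise. The resulting $h_t$ is constant on each pair and satisfies

$$\hat R_k(h_t)=\begin{cases}1&\text{if }k\in B_t,\\ \varepsilon'&\text{if }k\notin B_t.\end{cases} \tag{8}$$

This answer is valid because $\varepsilon'<\varepsilon$ and $w_t(B_t)\le\beta$. From the first irregular round on, the learner returns the true labeling, so it always satisfies Definition 1.

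By (8), the feedback in a regular round is a function of $B_t$. Up to the first irregular round, the booster is therefore a player in the process. By Lemma 2, all rounds are regular with probability $1-o(1)$. On that event, Lemma 1(2) and (5) give $\hat U(f)\ge C_{r'}\varepsilon'\ge C_r\varepsilon$ for every rule $g$. ∎

Let $T^*$ be the least number of rounds in which a booster with class-wise feedback can guarantee (1) with probability at least $1/2$. Under the assumptions of Theorem 3, we have shown that

$$(1-o(1))\,\frac{2\ln K}{\mathrm{kl}(r,2\gamma)}\ \le\ T^*\ \le\ \Big\lceil(1+2\gamma)\,\frac{2\ln K}{\mathrm{kl}(r,2\gamma)}\Big\rceil .$$

The upper bound uses one bit per class and a fixed decision rule. Reading exact error rates and fitting an arbitrary rule can thus save at most a factor $1+2\gamma+o(1)$.

### D. Majority votes

A *weighted majority vote* is a rule $\arg\max_k\sum_t\alpha_tI(h_t(x)=k)$ with $\alpha\in\Delta_T$.

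**Theorem 4.** *Fix $\gamma$, $\varepsilon$ and $\eta\in(0,1)$. For all large $K$ there are a sample and a weak learner with the following property. For every booster with*
$$T\le(1-\eta)\,\frac{2\ln K}{\ln\frac1{1-4\gamma^2}}$$
*rounds, with probability $1-o(1)$, every weighted majority vote of $h_1,\dots,h_T$ has worst-class error $1$.*

*Proof.* Use the constant selection rule $(Y_1,1-\beta')$, for which $\mu=\mathrm{kl}(q,1-\beta')$. Take $q<q'<1/2$. As $q\uparrow1/2$ and $\beta'\uparrow\beta$, the value of $\mu$ tends to $\frac12\ln\frac1{1-4\gamma^2}$. So we may assume $T\le(1-\eta/2)\ln K/\mu$.

In a regular round, let $h_t$ predict $k+1\pmod K$ on $S_k$ for $k\in B_t$, and be correct on the other classes. From the first irregular round on, return the true labeling. In a regular round $h_t$ is determined by $B_t$, so Lemma 2 applies to every booster.

Suppose that all rounds are regular. In each round, at most a fraction $q'$ of the marked classes of $Y_1$ pass. For any $\alpha$, averaging gives a marked class $k$ that passes in rounds of total weight at most $q'<1/2$. The label $k+1$ then has a strict majority on all of $S_k$. ∎

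The saving over the majority vote appears at small $\gamma$. For $\gamma=0.01$ and large $K$, a vote needs about $5000\ln K$ rounds for any nontrivial guarantee. Algorithm 1 with $r=\gamma$ uses about $650\ln K$.

### E. Boosters with unrestricted feedback

We finally allow the class weights to depend on all predictions of the earlier hypotheses.

**Theorem 5.** *In each case below there are a sample and a weak learner for which the conclusion holds in every run of every $T$-round booster.*

*(a) If $T\le\ln(1+2\gamma\lfloor K/2\rfloor)\big/\ln\frac1{1-2\gamma}$, then $\hat U(f)\ge1/2$.*

*(b) Fix the parameters as in Theorem 3 and let $K$ be large. If $T\le(1-\eta)\ln K\big/\ln\frac{1-r}{1-2\gamma}$, then $\hat U(f)\ge C_r\varepsilon$.*

*Proof.* For (a), put $r'=0$ and $m=1$. For (b), take a rational $r'<r$ close to $r$, a fixed integer $m\ge1$ with $r'm$ integral, and $\varepsilon'$ from (5). Let $\sigma=(1-2\gamma)/(1-r')<1$.

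Form $M_0=\lfloor K/(2m)\rfloor$ disjoint groups, each with two sides of $m$ classes. In case (b), pair the instances of each group as in Lemma 1. Initially all groups are *live*.

In round $t$, the learner keeps the $M_t=\lfloor\sigma M_{t-1}\rfloor$ live groups of smallest weight under $w_t$. Their total weight is at most $\sigma$. It labels every class outside them correctly. In each kept group, let $A$ be the lighter side.

- In case (a), it gives both classes the label of the heavier class.
- In case (b), it applies Lemma 1(1), with $P$ the $r'm$ heaviest classes of $A$.

The failing classes carry at most a fraction $(1-r')/2$ of each kept group's weight. Their total weight is at most $\sigma(1-r')/2=\beta$, so the answer is valid.

If a group is live after $T$ rounds, the conclusion follows. In case (a) its two classes have identical predictions, and in case (b) Lemma 1(2) and (5) apply.

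From $M_t>\sigma M_{t-1}-1$ we get

$$M_t+\frac1{1-\sigma}>\sigma\Big(M_{t-1}+\frac1{1-\sigma}\Big).$$

Hence $M_T>0$ whenever $\sigma^{-T}\le1+(1-\sigma)M_0$. In case (a) this is the stated condition. In case (b) it holds when $r'$ is close enough to $r$ and $K$ is large. ∎

For $\gamma\le1/4$ and $K\ge\gamma^{-2}$, the threshold in (a) is at least $\ln K/(8\gamma)$. If also $\varepsilon\le\gamma/2$, Theorems 1 and 5 show that $\Theta(\gamma^{-1}\log K)$ rounds are necessary and sufficient for worst-class error below $\varepsilon/\gamma$.

## VIII. Conclusion

The quadratic dependence on $1/\gamma$ in class-wise boosting can be removed by weighting pairs of classes and replacing the majority vote. For boosters with class-wise feedback, we determined the trade-off between rounds and worst-class error within a factor $1+2\gamma+o(1)$ in the number of rounds, as $K\to\infty$.

Two questions remain open. One is to close this factor. The other is to find the trade-off under unrestricted feedback as $r\uparrow2\gamma$, where our lower bound grows like $(2\gamma-r)^{-1}$ and our upper bound like $(2\gamma-r)^{-2}$.

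## References

[1] Y. Saito, S. Matsuo, S. Uchida and D. Suehiro. Bounding the worst-class error: A boosting approach. arXiv:2310.14890.

[2] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

[3] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

[4] R. S. Chen, B. Lucier, Y. Singer and V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

[5] E. Diana, W. Gill, M. Kearns, K. Kenthapadi and A. Roth. Minimax group fairness: Algorithms and experiments. arXiv:2011.03108.

[6] H. Narasimhan, H. G. Ramaswamy, S. K. Tavker, D. Khurana, P. Netrapalli and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.

[7] A. Blum, N. Haghtalab, A. D. Procaccia and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

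[8] J. Chen, Q. Zhang and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.

[9] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.

[10] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

[11] N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *TheoretiCS*, 2023.

[12] A. Prairie and L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791.

[13] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran and M. Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012.

[14] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran and M. Thiessen. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696.

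[15] E. L. Allwein, R. E. Schapire and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 2000.

[16] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[17] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
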